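\documentclass[11pt,a4paper]{article}

\usepackage[total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Vol}{Vol}
\newcommand{\eqdist}{\overset{\mathrm{d}}{=}}
\newcommand{\KP}{\mathrm{KP}_2}
\newcommand{\cS}{\mathcal{S}}

\title{Means of Autoregressive Processes on Homogeneous Spaces:\\ Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Short proofs are given of the two main theorems of Figueras and Persson on AR(1)-processes on compact homogeneous spaces. We obtain the identity $\mathbb{E}[Z_\ell]=\Phi\mathbb{E}[Z_{\ell-1}]$ for Fr\'echet means by applying one integral formula twice, first to the noise and then to the squared distance. The companion theorem on exponential barycenters is reduced to two equalities in distribution. We also determine exactly when the Fr\'echet mean of $Z_\ell$ is unique.
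\end{abstract}

\section{Introduction}

Directions, frames and subspaces that are observed over time form time series on compact homogeneous spaces $M=G/H$. In a simple model for such data, the state $Z_{\ell-1}$ is moved by a fixed element $\Phi\in G$ and then perturbed along a random geodesic. Does the mean of the process follow the noiseless dynamics? In Euclidean space this is a matter of linearity. On a manifold the mean is the solution of a minimization problem, and another argument is needed.

In \cite{FP}, Figueras and Persson introduced this model, building on Xavier and Manton \cite{XM}, and gave two answers. (A different model, which reverts to a fixed mean, is studied in \cite{AP}.) By \cite[Theorem 3.7]{FP}, reflection symmetry is propagated by suitable noise, and so is the exponential barycenter. By \cite[Theorem 3.12]{FP}, the result on which they base the estimation of $\Phi$, radially decreasing distributions and their Fr\'echet means are propagated when $M$ has the strong $\KP$ property. The proof of the latter has two parts. First, two densities are approximated by step functions, the resulting double sums are shown to be monotone, and a limit is taken. Second, the mean is located by a theorem of McCormack and Hoff \cite[Theorem 2]{MH}. For related results on symmetric spaces, proved by means of an isometry that exchanges two points, see \cite{ABM,Chen}.

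Our main observation is that these two parts are instances of the same statement. If $L$ is the diameter of $M$, then $L^2-\dist^2$ decreases with distance, as the density of the noise does. Computing the mean squared distance is therefore the same operation as taking one more step of the process. Lemma \ref{lem:product} treats this operation by an exact formula, and Theorem \ref{thm:mean} follows by using it twice. The step functions, the limit and the theorem of McCormack and Hoff are no longer needed. For the barycenter, Theorem \ref{thm:reflection}, we work with distributions in place of transition densities. This removes the computation in normal coordinates and the differentiation under the integral sign.

The tools are classical. Slicing a function into its level sets is the layer cake representation \cite[Theorem 1.13]{LL}. It underlies Anderson's inequality \cite{An}, which is the usual way to minimize a symmetric loss in $\mathbb{R}^n$. On the real line, Lemma \ref{lem:product} corresponds to Wintner's theorem on symmetric unimodal distributions \cite{Wi}, and products of radial kernels on harmonic manifolds appear in Szab\'o \cite{Sz}. The idea of reducing the AR-problem to intersections of two balls belongs to \cite{FP}. That geodesic reflections preserve volume is a theorem of D'Atri \cite{DA}, see also \cite{KV}. It is quoted in \cite{FP}, and we prove the required case by inverting group elements, in the spirit of Gelfand's trick.

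Section \ref{sec:stat} fixes the statistical terminology. Section \ref{sec:AR} contains the two main theorems, whose proofs are independent of each other, and a supplement on uniqueness. The textbook geometry that we use is listed in Appendix \ref{sec:geom}.

\section*{Notation}

\begin{itemize}
\item $G$, a compact Lie group with a bi-invariant metric.
\item $M$, a connected $G$-homogeneous space of dimension $m\geq1$ with the induced metric.
\item $\dist$, the Riemannian distance, and $L$, the diameter of $M$.
\item $\Vol$, the volume measure. In integrals over $M$ it is written $du$ or $dz$.
\item $B_r(x)$, the open ball of radius $r$ about $x$, with $B_0(x)=\emptyset$.
\item $\log_x:D_x\to U_x$, the inverse of $\exp_x$ on the complement $D_x$ of the cut locus of $x$.
\item $\eqdist$, equality in distribution.
\end{itemize}

\section{Means and Symmetries on Riemannian Manifolds}
\label{sec:stat}

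Let $X$ be an $M$-valued random variable with density $p_X$ with respect to $\Vol$. A \emph{Fr\'echet mean} of $X$ is any minimizer $\mu$ of
\[
F_X(y)=\int_M p_X(z)\dist(z,y)^2\,dz,
\]
and as in \cite{FP} we then write $\mathbb{E}[X]=\mu$. An \emph{exponential barycenter} of $X$ is a point $\mu$ with $\int_M p_X(z)\log_\mu(z)\,dz=0$.

The \emph{geodesic reflection} at $\mu$ is the map $\cS_\mu(z)=\exp_\mu(-\log_\mu z)$, $z\in D_\mu$. We call $X$ \emph{reflection symmetric} around $\mu$ if it has a density with $p_X\circ\cS_\mu=p_X$ on $D_\mu$.

\begin{definition}
A \emph{decreasing kernel} is a function $K:M\times M\to[0,\infty]$ such that $K(x,y)$ is a non-increasing function of $\dist(x,y)$. We call $X$ \emph{radially decreasing away from $\mu$} if it has density $K(\mu,\cdot)$ for some decreasing kernel $K$.
\end{definition}

\begin{remark}
This is the sense in which the term is used in \cite[Lemma 3.11]{FP}. It includes radial symmetry, and it does not ask the density to be bounded, continuous or strictly decreasing.
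\end{remark}

\section{Means of AR-Processes on Homogeneous Spaces}
\label{sec:AR}

We recall the model of \cite{FP} in the case of order one.

\begin{definition}
Let $\Phi\in G$, and let $\mathcal{F}_\ell:M\times\mathbb{R}^m\to TM$ be Borel maps with $\mathcal{F}_\ell(u,v)\in T_uM$. An \emph{AR(1)-process} is a sequence of $M$-valued random variables with
\[
Z_\ell=N_\ell(\Phi Z_{\ell-1},\varepsilon_\ell),\qquad N_\ell(u,v):=\exp_u\big(\mathcal{F}_\ell(u,v)\big),
\]
where the random vector $\varepsilon_\ell\in\mathbb{R}^m$ is independent of $Z_{\ell-1}$. The noise is \emph{isotropic} if the distribution of $\varepsilon_\ell$ is $O(m)$-invariant and every $\mathcal{F}_\ell(u,\cdot)$ is a linear isometry $\mathbb{R}^m\to T_uM$.
\end{definition}

We begin with reflections. The following lemma allows us to express reflection symmetry without reference to a density.

\begin{lemma}
\label{lem:reflection}
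For every $x\in M$, the reflection $\cS=\cS_x$ is a volume preserving involution of $D_x$.
\end{lemma}

\begin{proof}
Given $V\in T_xM$, write $\exp_x(tV)=g_tx$ with $(g_t)$ a one-parameter subgroup of $G$, as in (A2). Since $\dist(x,g_tx)=\dist(g_{-t}x,x)$, (A3) gives $U_x=-U_x$. So $\cS$ is an involution of $D_x$. By (A1) it commutes with the stabilizer $H$ of $x$.

We must show that $\int_M\varphi\circ\cS=\int_M\varphi$ for every bounded Borel function $\varphi$. Averaging $\varphi$ over $H$ changes neither side, so we may assume that $\varphi$ is $H$-invariant. If $g\in G$ and $gx=\exp_x(V)$ with $V\in U_x$, then $h=g^{-1}g_1$ lies in $H$, and $g^{-1}x=hg_{-1}x=h\,\cS(gx)$. Hence, by (A4),
\[
\int_M\varphi(\cS z)\,dz=\int_G\varphi(\cS(gx))\,dg=\int_G\varphi(g^{-1}x)\,dg=\int_M\varphi(z)\,dz. \qedhere
\]
\end{proof}

Thus $\cS_xX$ has density $p_X\circ\cS_x$, and for absolutely continuous $X$ we obtain
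\begin{equation}
\label{eq:equiv}
X\text{ is reflection symmetric around }x
\iff \cS_xX\eqdist X
\iff \log_xX\eqdist-\log_xX .
\end{equation}
(If $p_X\circ\cS_x=p_X$ only almost everywhere, take the average of the two as the density.) The first main theorem, \cite[Theorem 3.7]{FP}, follows at once.

\begin{theorem}
\label{thm:reflection}
Let $Z_\ell$ be an AR(1)-process with $Z_{\ell-1}$ and $Z_\ell$ absolutely continuous. Suppose that $Z_{\ell-1}$ is reflection symmetric around $\mu$ and that, with $\nu=\Phi\mu$,
\begin{equation}
\label{eq:equivariant}
N_\ell(\cS_\nu u,\varepsilon_\ell)\eqdist\cS_\nu N_\ell(u,\varepsilon_\ell)\qquad\text{for all }u\in D_\nu .
\end{equation}
Then $Z_\ell$ is reflection symmetric around $\nu$, and $\nu$ is an exponential barycenter of $Z_\ell$.
\end{theorem}

\begin{proof}
Put $Y=\Phi Z_{\ell-1}$. By (A1), $\log_\nu Y$ is a linear image of $\log_\mu Z_{\ell-1}$, so \eqref{eq:equiv} gives $\cS_\nu Y\eqdist Y$. Since $\varepsilon_\ell$ is independent of $Y$, this and \eqref{eq:equivariant} yield
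\[
\cS_\nu Z_\ell=\cS_\nu N_\ell(Y,\varepsilon_\ell)\eqdist N_\ell(\cS_\nu Y,\varepsilon_\ell)\eqdist N_\ell(Y,\varepsilon_\ell)=Z_\ell .
\]
By \eqref{eq:equiv}, $Z_\ell$ is reflection symmetric around $\nu$, and the bounded random vector $\log_\nu Z_\ell$ is distributed as its negative. Its expectation is therefore zero.
\end{proof}

We turn to the Fr\'echet mean. The geometric hypothesis in \cite{FP} is a two-ball version of the Kneser--Poulsen property, compare \cite{CH}.

\begin{definition}
The space $M$ has the \emph{strong $\KP$ property} if, for all radii $r$ and $r'$, the volume $\Vol(B_r(x)\cap B_{r'}(y))$ is a non-increasing function of $\dist(x,y)$.
\end{definition}

\begin{lemma}
\label{lem:product}
Let $M$ have the strong $\KP$ property. If $A$ and $K$ are decreasing kernels, then so is
\[
(A*K)(x,y):=\int_M A(x,u)K(u,y)\,du .
\]
\end{lemma}

\begin{proof}
Up to a sphere, which has volume zero, the set $\{u:A(x,u)>s\}$ is a ball about $x$ whose radius $r_A(s)\in[0,L]$ does not depend on $x$. The same holds for $K$. Writing $a=\int_0^\infty\mathbf{1}_{\{a>s\}}\,ds$ for each of the two factors and applying Tonelli's theorem, we get
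\begin{equation}
\label{eq:layer}
(A*K)(x,y)=\int_0^\infty\!\!\int_0^\infty\Vol\big(B_{r_A(s)}(x)\cap B_{r_K(t)}(y)\big)\,ds\,dt .
\end{equation}
For all $s$ and $t$ the integrand is a non-increasing function of $\dist(x,y)$.
\end{proof}

This lemma is all that is needed for the second main theorem.

\begin{theorem}
\label{thm:mean}
Let $M$ have the strong $\KP$ property, and let $Z_\ell$ be an AR(1)-process with isotropic noise. Suppose that $N_\ell(x,\varepsilon_\ell)$ is radially decreasing away from $x$ for every $x\in M$, and that $Z_{\ell-1}$ is radially decreasing away from $\mu$. Then $Z_\ell$ is radially decreasing away from $\Phi\mu$, and
\[
\mathbb{E}[Z_\ell]=\Phi\mu .
\]
\end{theorem}

\begin{proof}
Put $\nu=\Phi\mu$. Choose decreasing kernels $A$ and $K$ such that $Z_{\ell-1}$ has density $A(\mu,\cdot)$ and $N_\ell(\mu,\varepsilon_\ell)$ has density $K(\mu,\cdot)$. Every $g\in G$ preserves distance and volume, and $N_\ell(g\mu,\varepsilon_\ell)\eqdist gN_\ell(\mu,\varepsilon_\ell)$ by isotropy and (A1). Hence $\Phi Z_{\ell-1}$ has density $A(\nu,\cdot)$, and $N_\ell(u,\varepsilon_\ell)$ has density $K(u,\cdot)$ for every $u\in M$.

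By independence, $Z_\ell$ has density $P(\nu,\cdot)$, where $P=A*K$. This kernel is decreasing by Lemma \ref{lem:product}, which is the first assertion. The kernel $W=L^2-\dist^2$ is decreasing too, and
\begin{equation}
\label{eq:frechet}
L^2-F_{Z_\ell}(y)=\int_M P(\nu,z)W(z,y)\,dz=(P*W)(\nu,y).
\end{equation}
By Lemma \ref{lem:product} again, the right-hand side is largest at $y=\nu$. So $\nu$ minimizes $F_{Z_\ell}$.
\end{proof}

\begin{remark}
Taking $\mu=\mathbb{E}[Z_{\ell-1}]$ gives \cite[Theorem 3.12]{FP}. The further assumptions made there, that $\varepsilon_\ell$ and $Z_\ell$ are absolutely continuous and that the means of $\varepsilon_\ell$ and $Z_{\ell-1}$ are unique, were not used. With $W=\phi(L)-\phi(\dist)$ the same proof applies to every non-decreasing loss $\phi:[0,L]\to\mathbb{R}$, for instance to the median. Note also that the conclusion of Lemma \ref{lem:product} is equivalent to the strong $\KP$ property, as the kernels $\mathbf{1}_{\{\dist<r\}}$ show.
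\end{remark}

Both theorems of \cite{FP} are now proved. The hypotheses of the second do not force the mean of $Z_\ell$ to be unique: on the unit circle, $\varepsilon_\ell$ may be uniform on $(-\pi,\pi)$. As a supplement, we deduce from \eqref{eq:layer} that uniform distributions are the only obstruction.

\begin{prop}
\label{prop:unique}
In Theorem \ref{thm:mean}, if neither $Z_{\ell-1}$ nor $N_\ell(\mu,\varepsilon_\ell)$ is uniformly distributed on $M$, then $\Phi\mu$ is the only Fr\'echet mean of $Z_\ell$. Otherwise $Z_\ell$ is uniform, and every point is a Fr\'echet mean.
\end{prop}

\begin{proof}
We keep the notation of the last proof. If $A$ or $K$ is constant almost everywhere, then so is $P$, because $A(\nu,\cdot)$ and $K(\cdot,z)=K(z,\cdot)$ have integral one. Then $F_{Z_\ell}$ is constant by homogeneity. Assume from now on that neither distribution is uniform.

Write $v(r,r',\delta)=\Vol(B_r(x)\cap B_{r'}(y))$ for $\dist(x,y)=\delta$. We claim that
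\begin{equation}
\label{eq:strict}
v(r,r',\delta)<v(r,r',0)\qquad\text{if }r,r'\in(0,L)\text{ and }|r-r'|<\delta\leq L .
\end{equation}
By symmetry let $r\leq r'$. Choose $y,z$ with $r'<\dist(y,z)<\min(r+\delta,L)$. On a minimizing geodesic between them, choose $x$ with $\dist(x,y)\leq\delta$ and $\dist(x,z)<r$. A neighborhood of $z$ lies in $B_r(x)\setminus B_{r'}(y)$, so
\[
v(r,r',\delta)\leq\Vol(B_r(x)\cap B_{r'}(y))<\Vol(B_r(x))=v(r,r',0).
\]

If $r_A(s)\in\{0,L\}$ for almost all $s$, then $A$ is constant where $0<\dist<L$. So $r_A$, and likewise $r_K$, takes values in $(0,L)$ on a set of positive measure. Fix $\delta<L$ such that both take values in $(0,\delta)$ on sets of positive measure, and write $P=p(\dist)$. Since $P(\nu,\cdot)$ is integrable, $p(\delta)$ is finite, and \eqref{eq:layer} and \eqref{eq:strict} give $p(\delta)<p(0)$. As $\rho\downarrow0$ we have $v(r,r',\rho)\uparrow v(r,r',0)$, because the intersection contains a ball of radius $\max\{\min(r,r')-\rho,0\}$. By monotone convergence, $p(\rho)>p(\delta)$ for some $\rho>0$. Hence $r_P(s)\in[\rho,\delta]\subset(0,L)$ whenever $p(\delta)<s<p(\rho)$.

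Finally let $y\neq\nu$. We have $r_W(t)=\sqrt{L^2-t}$ for $0<t<L^2$. For each $s$ as above there is thus an interval of $t$ on which $r_W(t)\in(0,L)$ and $|r_P(s)-r_W(t)|<\dist(\nu,y)$. Now \eqref{eq:layer} and \eqref{eq:strict} give $(P*W)(\nu,y)<(P*W)(\nu,\nu)$, both sides being at most $L^2$. By \eqref{eq:frechet}, $F_{Z_\ell}(y)>F_{Z_\ell}(\nu)$.
\end{proof}

\appendix

\section{Standard Facts from Riemannian Geometry}
\label{sec:geom}

The space $M$ is compact and connected, so any two points are joined by a minimizing geodesic. For the facts below see \cite[Chapter 3]{CE}, \cite[Chapters 5 and 10]{Lee} and \cite[Chapter 2]{Fo}. Theorem \ref{thm:mean} uses only (A1) and the last sentence of (A3).

\begin{itemize}
\item[(A1)] The group $G$ acts transitively on $M$ by isometries. An isometry $g$ preserves $\dist$ and $\Vol$, its differential $dg_x:T_xM\to T_{gx}M$ is a linear isometry, and $g\exp_x(V)=\exp_{gx}(dg_xV)$.

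\item[(A2)] Since the metric is induced by a bi-invariant one, for every $x\in M$ and $V\in T_xM$ there is a one-parameter subgroup $(g_t)$ of $G$ with $\exp_x(tV)=g_tx$ for all $t\in\mathbb{R}$.

\item[(A3)] The map $\exp_x$ is a diffeomorphism from
\[
U_x=\{V\in T_xM:\dist(x,\exp_x(tV))=t\|V\|\text{ for some }t>1\}
\]
onto an open set $D_x$ whose complement has volume zero. Every sphere $\{z:\dist(x,z)=r\}$ has volume zero, since it lies in the image of the null set $\{\|V\|=r\}$ under the smooth map $\exp_x$.

\item[(A4)] The Haar measure $dg$ on the compact group $G$, normalized to have total mass $\Vol(M)$, is invariant under $g\mapsto g^{-1}$. For every $x\in M$, its image under $g\mapsto gx$ is $\Vol$.
\end{itemize}

\end{document}
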